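# RANK CONDITIONS AND RATES OF APPROACH IN REPEATED GAMES WITH PUBLIC SIGNALS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Katz [6] asked how the sets approachable in the sense of Blackwell [2] vary with the information supplied to player I. In his games player I hears a random signal after each play, and his next move may depend on the signals alone: he keeps no record of his own moves. Katz proved that Blackwell's criterion for convex sets survives when the information matrix has the largest possible rank. This paper determines how far that rank can be lowered, and how much speed can be lost at each step, when both players hear the signals.

Let $G=\|g(i,j)\|$ be an $r\times s$ matrix of points of $\mathbb R^N$, where $r,s\ge2$, and let $C_G$ be the convex hull of its entries. Let $\mathscr I=\|e_{(i,j),k}\|$ be an $rs\times t$ stochastic matrix. If the players choose $i$ and $j$, the payoff is $g(i,j)$ and the signal is $k$ with probability $e_{(i,j),k}$. Denote the sets of mixed moves by $P$ and $Q$, extend $g$ bilinearly, and put $T(q)=\{g(p,q):p\in P\}$. Define the $s\times t$ matrix $E(p)$ by

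$$E_{jk}(p)=\sum_i p_i e_{(i,j),k},$$

so that $qE(p)$ is the distribution of the signal under $(p,q)$.

A strategy $f$ for player I assigns a point of $P$ to each finite sequence of signals $(a_1,\dots,a_n)$. A strategy $h$ for player II assigns to it a point of $Q$. Let $Y_n$ be the $n$th payoff, $\bar Y_n$ the average of the first $n$ payoffs, and $\delta_n$ the distance from $\bar Y_n$ to a nonempty closed set $S\subseteq C_G$. The set is *approachable* if some $f$ makes $\delta_n\to0$ almost surely against every $h$. Speed will be measured by

$$D_n=\inf_f\sup_h\mathbb E\,\delta_n .$$

The notation $D_n\asymp n^{-\alpha}$ means that $n^\alpha D_n$ lies between two positive constants for large $n$.

This formulation differs from [6] in one respect. There player II fixes his mixed moves in advance, whereas here, as in [2], he may react to the play. The upper bounds below hold even if he sees all past moves, so they apply in both settings. The lower bounds use his knowledge of the signals and are not asserted for an opponent who lacks it.

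*Blackwell's criterion* states that a closed convex set is approachable if and only if it meets every $T(q)$. Necessity holds for every $\mathscr I$, and Theorem 4 of [6] gives sufficiency when $\operatorname{rank}\mathscr I=rs$.

Later work on signals generally lets player I remember his moves. Under that assumption Perchet [9] characterized the approachable convex sets, and Kwon and Perchet [7] obtained the optimal worst-case rate $n^{-1/3}$ for polytopes. Bartók, Foster, Pál, Rakhlin and Szepesvári [1] showed that the minimax regret of a finite game has, up to logarithms, one of the orders $0,n^{1/2},n^{2/3},n$. Lattimore [8] found other exponents by allowing infinitely many columns or by changing the notion of regret. Strategies based on public signals, and rank conditions at a mixed move, are familiar from the folk theorem of Fudenberg, Levine and Maskin [5], which concerns equilibrium payoffs.

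In §2 one lemma is proved for each player. In §3 it is shown that if $\operatorname{rank}\mathscr I\ge rs-\kappa$ and $\operatorname{rank}E(p)=s$ for some $p$, then every closed convex set meeting all $T(q)$ is approached at the rate

$$n^{-1/(2m+2)},\qquad m=\min\Big\{s-1,\Big\lceil\frac{\kappa}{r-1}\Big\rceil\Big\}.$$

An example shows that this rate is best possible for all $r,s\ge2$ and $\kappa\ge1$. Thus, as the rank falls, the worst rate passes through $n^{-1/4},n^{-1/6},\dots,n^{-1/(2s)}$. In §4 it is shown that if no $E(p)$ has rank $s$, then Blackwell's criterion fails for some $G$. Section 5 constructs finite games whose minimax regret has any prescribed rational exponent between $1/2$ and $1$, and games whose exponent is exponentially close to $1$ in terms of their size.

**2. Estimation and concealment.** The letters $C,c$ denote positive constants independent of $n$ and of the strategies. Consider the separation condition of Theorem 2 of [6]: for each $x\in C_G\setminus S$ there are a nearest point $y\in S$ and a $p\in P$ with

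$$(x-y,\ g(p,j)-y)\le0\qquad\text{for all }j.\tag{1}$$

By the minimax theorem, a closed convex set meeting every $T(q)$ satisfies (1).

The first lemma applies Blackwell's strategy to estimated payoffs. Perturbing a move in order to estimate from signals is an idea taken from [10] and [3].

LEMMA 1. *Let $S$ satisfy (1), and let $0<\alpha\le1/2$. Suppose that for every $n\ge1$ and $p\in P$ there are $p'\in P$ and $\hat g(1),\dots,\hat g(t)\in\mathbb R^N$ such that, for all $j$ and $k$,*

$$|g(p',j)-g(p,j)|+\Big|\sum_{k'}E_{jk'}(p')\hat g(k')-g(p',j)\Big|\le Cn^{-\alpha},\qquad|\hat g(k)|\le Cn^{1/2-\alpha}.\tag{2}$$

*Then there is an $f$ such that, against every $h$, $\mathbb E\delta_n\le C'n^{-\alpha}$ and almost surely $\delta_n=O(n^{-\alpha}\sqrt{\log n})$.*

*Proof.* Player I keeps a point $x_n\in C_G$, starting from any $x_0\in S$. Given $x_n$, take $y_n$ and $p$ from (1); if $x_n\in S$, take $y_n=x_n$ and any $p$. Take $p'$ and $\hat g$ from the hypothesis for $n+1$ and $p$. Player I plays $p'$, sets $\hat Y_{n+1}=\hat g(a_{n+1})$, and lets $x_{n+1}$ be the point of $C_G$ nearest to $(nx_n+\hat Y_{n+1})/(n+1)$. This strategy depends only on the signals.

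Consider the two choices

$$u_n=n(x_n-y_n),\qquad W_{n+1}=\hat Y_{n+1}-y_n,$$

and

$$u_n=n(x_n-\bar Y_n),\qquad W_{n+1}=\hat Y_{n+1}-Y_{n+1},$$

with $u_0=0$. Since $n\delta_n$ is at most the sum of the two lengths $|u_n|$, it suffices to bound each.

Projection on $C_G$ does not increase the distance to $y_n$ or to $\bar Y_{n+1}$. Hence in both cases $|u_{n+1}|\le|u_n+W_{n+1}|$. Also $|W_n|\le M_n=Cn^{1/2-\alpha}$. Put $\theta_n=u_n/|u_n|$, with $\theta_n=0$ if $u_n=0$. By (1) and (2), the conditional mean of $(\theta_n,W_{n+1})$ given the past is at most $C(n+1)^{-\alpha}$. Let $X_n$ be the martingale obtained by centering these variables and summing.

Fix $n$, and let $\nu_0\le n$ be the last index with $|u_{\nu_0}|\le M_n\sqrt n$. If $\nu_0<n$, then $|u_{\nu_0+1}|\le M_n(\sqrt n+1)$, and for $\nu_0<\nu<n$,

$$|u_{\nu+1}|\le|u_\nu|+(\theta_\nu,W_{\nu+1})+\frac{M_n^2}{2|u_\nu|}\le|u_\nu|+(\theta_\nu,W_{\nu+1})+\frac{M_n}{2\sqrt n}.$$

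Summation gives

$$|u_n|\le Cn^{1-\alpha}+2\max_{\nu\le n}|X_\nu|,$$

which also holds if $\nu_0=n$. The increments of $X$ up to time $n$ are bounded by $2M_n$. Doob's inequality gives the bound in expectation. Azuma's maximal inequality and the Borel–Cantelli lemma give the almost sure bound. ∎

The second lemma is a form of Le Cam's testing argument. Player II can compute player I's next mixed move from the signals, and he chooses his alternatives so that this particular move hardly distinguishes them. Write $\chi^2(\mu,\mu')=\sum_k(\mu_k-\mu'_k)^2/\mu'_k$, with $0/0=0$.

LEMMA 2. *Let $0\le\alpha<1/2$. Let $\varphi_1,\dots,\varphi_d$ be affine functions with $\varphi_l\le0$ on $S$ and $|\varphi_l|\le1$ on $C_G$, and let $w$ be a probability vector. Suppose that for every large $n$ and every $p\in P$ there are $q^0,\dots,q^d\in Q$ such that*

$$\sum_{l=1}^dw_l\,\varphi_l(g(p,q^l))\ge cn^{-\alpha},\qquad\chi^2\big(q^lE(p),q^0E(p)\big)\le\frac1{2d^2n}\quad(1\le l\le d).\tag{3}$$

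*Then, for some $c'>0$, $D_n\ge c'n^{-\alpha}$ for large $n$. Moreover, to every $f$ there corresponds an $h$ for which $\limsup n^\alpha\delta_n\ge c'$ almost surely.*

*Proof.* Fix $f$ and a large $n$. Let $p^{(\nu)}=f(a_1,\dots,a_{\nu-1})$, and let $h^l$ play $q^l(p^{(\nu)})$ at stage $\nu$. Denote by $\mathbb P_l$ the resulting law. The quantities

$$A_l=\frac1n\sum_{\nu=1}^n\varphi_l\big(g(p^{(\nu)},q^l(p^{(\nu)}))\big)$$

are functions of the signals, and $\sum_l w_lA_l\ge cn^{-\alpha}$ for every sequence of signals. Hence $\mathbb P_0\{A_l\ge cn^{-\alpha}\}\ge1/d$ for some $l\ge1$.

Relative entropy is at most $\chi^2$. By the chain rule, the law of the first $n$ signals under $\mathbb P_l$ therefore has entropy at most $1/(2d^2)$ relative to their law under $\mathbb P_0$. Pinsker's inequality gives

$$\mathbb P_l\{A_l\ge cn^{-\alpha}\}\ge\frac1{2d}.$$

Under $\mathbb P_l$, the difference $\varphi_l(\bar Y_n)-A_l$ has mean zero and variance at most $1/n$. Since $\alpha<1/2$, Chebyshev's inequality yields, for $n$ beyond a bound independent of $f$,

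$$\mathbb P_l\{\varphi_l(\bar Y_n)\ge\tfrac12cn^{-\alpha}\}\ge\frac1{4d}.\tag{4}$$

As $\varphi_l(\bar Y_n)\le C\delta_n$, the first assertion follows.

For the second, divide time into blocks, choosing each length $n$ so large that the number of earlier plays is at most $\min\{n,cn^{1-\alpha}/4\}$. In each block apply (4) to the continuation of $f$. With conditional probability at least $1/(4d)$, the block ends at a time $n'$ with $\varphi_l(\bar Y_{n'})\ge c(n')^{-\alpha}/8$. By Lévy's extension of the Borel–Cantelli lemma, this almost surely happens infinitely often. ∎

**3. rank $E(p)=s$ for some $p$.** In this section $\kappa$ is a nonnegative integer and

$$m=\min\{s-1,\lceil\kappa/(r-1)\rceil\}.$$

The matrices in Theorems 2, 3 and 4 of [6] have $\operatorname{rank}E(p)=s$ for every $p$. The next theorem therefore contains the sufficiency parts of those results.

THEOREM 1. *Suppose that $\operatorname{rank}\mathscr I\ge rs-\kappa$ and that $\operatorname{rank}E(p)=s$ for some $p\in P$. Put $\alpha=1/(2m+2)$. Then every closed set satisfying (1), and in particular every closed convex set meeting all $T(q)$, is approachable with a strategy for which $\mathbb E\delta_n\le Cn^{-\alpha}$ and almost surely $\delta_n=O(n^{-\alpha}\sqrt{\log n})$.*

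*Proof.* Write $p\otimes v$ for the row vector $(p_iv_j)\in\mathbb R^{rs}$, so that $(p\otimes v)\mathscr I=vE(p)$. Let

$$H=\Big\{v\in\mathbb R^s:\sum_j v_j=0\Big\},\qquad\mathscr K=\{Z\in\mathbb R^r\otimes H:Z\mathscr I=0\}.$$

Then $\dim\mathscr K\le\kappa$. If $E(p)$ has rank $s$, the subspace $p\otimes H$ meets $\mathscr K$ only in $0$, so also $\dim\mathscr K\le(r-1)(s-1)$. Thus

$$\dim\mathscr K\le(r-1)m.\tag{5}$$

Put $\sigma(p)=\min\{|vE(p)|:v\in H,\ |v|=1\}$ for $p\in\mathbb R^r$. The main step is to prove that for all $p\in P$ and $0<\varepsilon\le1$ there is a $p'\in P$ with

$$|p'-p|\le2\varepsilon,\qquad\sigma(p')\ge c\varepsilon^m,\tag{6}$$

where $c$ does not depend on $p$ or $\varepsilon$.

Some $s\times s$ minor of $E(p)$ is a nonzero polynomial. Hence we can fix a basis $p^1,\dots,p^r$ of $\mathbb R^r$, contained in $P$, such that each $E(p^i)$ has a right inverse $R_i$. The coordinates of $p$ in this basis sum to one, so one of them, say the last, is at least $1/r$. Then $p,p^1,\dots,p^{r-1}$ is a basis whose dual basis is bounded uniformly in $p$.

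Let $x_k=k\varepsilon/m$ for $1\le k\le m$, and consider the $(r-1)m+1$ points

$$p,\qquad p+x_kp^i\quad(1\le i<r,\ 1\le k\le m).$$

If $m=0$ there is only the point $p$. Let $\tau$ be the largest value of $\sigma$ at these points, and let $v_0,v_{ik}$ be unit vectors of $H$ at which the corresponding minima are attained. By (5) there are coefficients, of largest absolute value $1$, such that

$$Z=b_0\,p\otimes v_0+\sum_{i,k}b_{ik}(p+x_kp^i)\otimes v_{ik}$$

is orthogonal to $\mathscr K$. The matrix $\mathscr I$ is injective on the orthogonal complement of $\mathscr K$ in $\mathbb R^r\otimes H$. Therefore $|Z|\le C|Z\mathscr I|\le C\tau$. Taking components along $p,p^1,\dots,p^{r-1}$ gives

$$\Big|b_0v_0+\sum_{i,k}b_{ik}v_{ik}\Big|\le C\tau,\qquad\Big|\sum_kb_{ik}x_kv_{ik}\Big|\le C\tau\quad(1\le i<r).\tag{7}$$

The matrices $U_i=-E(p)R_i$ are uniformly bounded. Multiplying the relation $v_{ik}E(p+x_kp^i)=O(\tau)$ by $R_i$ shows that

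$$v_{ik}U_i=x_kv_{ik}+O(\tau).$$

Let $L_k$ be the polynomial of degree $m-1$ equal to $1$ at $x_k$ and to $0$ at the other nodes. Its coefficients are $O(\varepsilon^{1-m})$, so

$$v_{ik'}L_k(U_i)=L_k(x_{k'})v_{ik'}+O(\tau\varepsilon^{1-m}).$$

Apply $L_k(U_i)$ to the second sum in (7). The result is $|b_{ik}|x_k\le C\tau\varepsilon^{1-m}$, whence $|b_{ik}|\le C\tau\varepsilon^{-m}$. The first inequality in (7) now gives the same bound for $|b_0|$. One coefficient has absolute value $1$, so $\tau\ge c\varepsilon^m$. Dividing the point at which $\sigma=\tau$ by the sum of its coordinates, which lies in $[1,2]$, proves (6).

For any $v\in\mathbb R^s$, the coordinates of $v$ and of $vE(p')$ have the same sum. Splitting $v$ into a constant vector and an element of $H$, we obtain from (6)

$$|v|\le C\varepsilon^{-m}|vE(p')|.$$

Thus $E(p')$ has a right inverse $R$ of norm at most $C\varepsilon^{-m}$. Take $\varepsilon=n^{-\alpha}$ and $\hat g(k)=\sum_jR_{kj}\,g(p',j)$. Then $\sum_kE_{jk}(p')\hat g(k)=g(p',j)$ and $\varepsilon^{-m}=n^{1/2-\alpha}$. Hence (2) holds, and Lemma 1 completes the proof. ∎

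The exponent cannot be improved, even for real payoffs and a target consisting of one point. In the following game player I has only to leave his first row as often as player II uses his first column.

THEOREM 2. *Let $r,s\ge2$, $\kappa\ge1$ and $\alpha=1/(2m+2)$. Let*

$$g(i,j)=\mathbf 1_{\{i\ne1\}}-\mathbf 1_{\{j=1\}},\qquad S=\{0\}.$$

*There is an $\mathscr I$ satisfying the hypotheses of Theorem 1 for which $D_n\asymp n^{-\alpha}$. For this $\mathscr I$, every $f$ admits an $h$ with $\limsup n^\alpha\delta_n\ge c$ almost surely.*

*Proof.* The set $S$ meets every $T(q)=[-q_1,1-q_1]$, so the upper bound will follow from Theorem 1.

Denote the $i$th unit vector of $\mathbb R^r$ by $[i]$. Let $\gamma_k\in\mathbb R^s$ have $1$ in place $k$, $-1$ in place $k+1$, and zeros elsewhere. Let $\mathscr K_m$ be the span of

$$[1]\otimes\gamma_1,\qquad[1]\otimes\gamma_{k+1}-[i]\otimes\gamma_k\quad(2\le i\le r,\ 1\le k<m).$$

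Its dimension is at most $1+(r-1)(m-1)\le\kappa$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{rs}$ on $\mathscr K_m^\perp$, let $J$ be the $rs\times rs$ matrix of ones, and put

$$\mathscr I=\frac1{2rs}\big(J+\tfrac12\Pi\ \ \big|\ \ J-\tfrac12\Pi\big).$$

This is a stochastic matrix with positive entries. Since the coordinates of each element of $\mathscr K_m$ sum to zero, its left kernel is exactly $\mathscr K_m$. Hence its rank is at least $rs-\kappa$.

Suppose a combination of the generators of $\mathscr K_m$ has the form $[2]\otimes v$. Its components along $[i]$, $i\ge3$, show that the generators with $i\ge3$ have zero coefficients. Its component along $[1]$ shows the same for the remaining generators. Thus $v=0$, and $E([2])$ has rank $s$.

For $p\in P$ write $\varepsilon=1-p_1$. When $\varepsilon\le1/2$, put

$$\lambda=\varepsilon/p_1,\qquad v=\sum_{k=1}^m(-\lambda)^{k-1}\gamma_k.$$

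Then $v\in H$, $v_1=1$, and $|v_j|\le2$. Modulo $\mathscr K_m$,

$$p_1[1]\otimes v\equiv-\varepsilon\sum_{k<m}(-\lambda)^{k-1}[1]\otimes\gamma_{k+1},$$

$$\sum_{i\ge2}p_i[i]\otimes v\equiv\varepsilon\sum_{k<m}(-\lambda)^{k-1}[1]\otimes\gamma_{k+1}+(-\lambda)^{m-1}\sum_{i\ge2}p_i[i]\otimes\gamma_m.$$

Adding these relations and applying $\mathscr I$ gives

$$|vE(p)|\le C\varepsilon^m.\tag{8}$$

Apply Lemma 2 with $\varphi_1(x)=x$, $\varphi_2(x)=-x$ and $w=(2/3,1/3)$. Let $\eta=c_0n^{-\alpha}$, where $0<c_0\le1/(2s)$. Let $q^0=q^1$ be uniform on $\{2,\dots,s\}$, and put

$$q^2=\begin{cases}q^0&\text{if }\varepsilon\ge\eta,\\ q^0+\eta v&\text{if }\varepsilon<\eta.\end{cases}$$

Then $q^2\in Q$, and the weighted sum in (3) is

$$\tfrac23\varepsilon+\tfrac13(q^2_1-\varepsilon)=\tfrac13(\varepsilon+q_1^2)\ge\eta/3,$$

where $q^2_1$ is the first coordinate of $q^2$. All signal probabilities are bounded away from zero. By (8), the $\chi^2$ terms are therefore at most $C\eta^{2m+2}=Cc_0^{2m+2}/n$. For small $c_0$ this is at most $1/(8n)$, and Lemma 2 applies. ∎

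The lower bound used only that $\mathscr I$ has positive entries and annihilates $\mathscr K_m$. For $m=s-1$ there is a simple example with just $s$ signals. The referee forms the number $\max(j-1,1)$ if $i=1$, and the number $j$ otherwise. With probability $1/2$ he announces it, and with probability $1/2$ he announces a uniformly chosen element of $\{1,\dots,s\}$. Here $E([2])$ is nonsingular, and the game of Theorem 2 has $D_n\asymp n^{-1/(2s)}$.

**4. rank $E(p)<s$ for every $p$.** In this case every mixed move of player I leaves some change in $q$ invisible. The invisible direction may vary with $p$, and player I can try to choose moves for which it is harmless. The target must be constructed so as to prevent this.

THEOREM 3. *Suppose that $\operatorname{rank}E(p)<s$ for all $p\in P$. Then there are a payoff matrix $G$ and a convex polytope $S$ which meets every $T(q)$ but is not approachable.*

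*Proof.* Let $v(p)$ be the lexicographically greatest unit vector with $v(p)E(p)=0$. Its coordinates sum to zero. The graph $\Gamma$ of $v$ over $P$ is semialgebraic and has dimension $r-1$.

We use the following facts about semialgebraic sets [4, Chapter 4]. The frontier $\bar\Gamma\setminus\Gamma$ of a nonempty set $\Gamma$ has smaller dimension than $\Gamma$. Projection does not increase dimension. A family of $b$-dimensional fibres over an $a$-dimensional base has dimension $a+b$.

By the first fact,

$$W=\{v:([1],v)\in\bar\Gamma\}$$

is a compact set of unit vectors of dimension at most $r-2$. Consider the pairs $(v,B)$, where $v\in W$ and $B$ is an $(r-1)\times s$ matrix with $Bv=0$. They form a set of dimension at most

$$r-2+(r-1)(s-1)<(r-1)s.$$

Consequently some $B$ satisfies $Bv\ne0$ for all $v\in W$. Scale it so that its entries lie in $[-1,1]$, and number its rows $2,\dots,r$. By compactness there are $0<\rho<1$ and $c_1>0$ such that

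$$\sum_i|(Bv(p))_i|\ge c_1\qquad\text{whenever }1-p_1\le\rho.\tag{9}$$

Choose $G$ so that $g(p,q)=(p,q)\in\mathbb R^{r+s}$. Put $\eta=\rho/(4(r-1))$ and

$$S=\{(p,q)\in P\times Q:\ p_i=\eta(1+(Bq)_i),\ 2\le i\le r\}.$$

For each $q$ the prescribed $p_i$ are nonnegative and have sum at most $\rho/2$. Thus $S$ meets every $T(q)$, and the functions

$$\varphi_i^\pm=\pm\big(p_i-\eta-\eta(Bq)_i\big),\qquad\varphi_*=1-p_1-\rho/2$$

are nonpositive on $S$. They are bounded by $1$ in absolute value on $C_G$.

Let $q^0$ be uniform. Associate $q^0$ with $\varphi_*$, and associate

$$q^0\mp s^{-1}\operatorname{sgn}\big((Bv(p))_i\big)\,v(p)$$

with $\varphi_i^\pm$. These points belong to $Q$ and give the same signal distribution against $p$. Give each $\varphi_i^\pm$ weight $1$, and give $\varphi_*$ weight $w_*=2\eta c_1/(s\rho)$. The weighted sum is

$$\frac{2\eta}s\sum_i|(Bv(p))_i|+w_*(1-p_1-\rho/2).$$

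It is at least $\eta c_1/s$. This follows from (9) when $1-p_1\le\rho$, and from the last term alone otherwise. After normalizing the weights, Lemma 2 applies with $\alpha=0$. ∎

Theorems 1 and 3 together show that, with public signals, *Blackwell's criterion holds for every $G$ if and only if $E(p)$ has rank $s$ for some $p$.* In particular $s$ signals are necessary and can be sufficient, whereas the hypothesis of Theorem 4 of [6] requires $rs$ signals.

The best sufficient condition involving only $\operatorname{rank}\mathscr I$ is $\operatorname{rank}\mathscr I>r(s-1)$. This forces one of the $r$ blocks $E([i])$ to have rank $s$. On the other hand, the signal $(i,\max(j,2))$ gives a matrix of rank $r(s-1)$ to which Theorem 3 applies.

**5. Regret without recall.** When no $E(p)$ has rank $s$, particular sets may still be approachable, and their rates can be much slower than $n^{-1/(2s)}$. This already happens for ordinary regret. For a real loss matrix $L$, put

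$$\mathrm{Reg}_n=\sum_{\nu\le n}L(i_\nu,j_\nu)-\min_i\sum_{\nu\le n}L(i,j_\nu).$$

Say that the game has *regret exponent* $1-\alpha$ if both $\inf_f\sup_h\mathbb E\,\mathrm{Reg}_n$ and $\inf_f\sup_h\mathbb E\,\mathrm{Reg}_n^+$ are of exact order $n^{1-\alpha}$.

THEOREM 4. (a) *For every rational $\alpha\in(0,1/2)$ there is a finite game with four rows and regret exponent $1-\alpha$.*

(b) *For every $k\ge1$ there is a game with $2k+2$ rows, $6k$ columns and $4k$ signals whose regret exponent is $1-2^{-k-1}$.*

*In each game player I can make $\mathrm{Reg}_n^+/n\to0$ almost surely. If the signal also reported his own move, he could obtain $\mathbb E\,\mathrm{Reg}_n^+=O(\sqrt n)$.*

*Proof.* Both parts use one construction. Let $F_0,\dots,F_k$ be $V\times K$ matrices with entries in $\{0,\pm1\}$, where $K\ge3$, and let $\omega\in\{0,1\}^K$ be nonzero.

The rows are pairs $(x,i)$, consisting of a guess $x=\pm1$ and a mode $i\in\{0,\dots,k\}$. The columns are pairs $(y,u)$ with $y=\pm1$ and $1\le u\le K$. The loss is $xy\omega_u$. The signals are pairs $(\tau,v)$ with $\tau=\pm1$ and $1\le v\le V$, and their probabilities are

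$$\frac{1+\tau yF_i(v,u)}{2V}.$$

Take the vector payoff $g=y\omega_u\,(x-1,\ x+1)$. Then $C_G$ is the ball of radius $2$ in the $\ell^1$ norm. Let $S$ be its intersection with the nonpositive quadrant. This set meets every $T(q)$, and

$$\mathrm{Reg}_n^+\le n\delta_n\le\sqrt2\,\mathrm{Reg}_n^+.$$

For a distribution $\pi$ on the modes write $F(\pi)=\sum_i\pi_iF_i$. We first show that the following two properties give regret exponent $1-\alpha$.

(U) For each $n$ there are $\pi$ and $\beta\in\mathbb R^V$ with $|\beta|\le Cn^{1/2-\alpha}$ and $|\beta F(\pi)-\omega|\le Cn^{-\alpha}$.

(L) For each $n$ and $\pi$ there is $z\in[-1,1]^K$ with $(\omega,z)\ge n^{-\alpha}$ and $|F(\pi)z|\le n^{-1/2}$.

Assume (U), and let $\bar x$ be the mean guess under $p$. Let $p'$ have the same distribution of guesses, with an independent mode distributed as $\pi$. Then $g(p',\cdot)=g(p,\cdot)$. The estimator

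$$\hat g(\tau,v)=V\tau\beta_v\,(\bar x-1,\ \bar x+1)$$

has mean $y(\beta F(\pi))_u(\bar x-1,\bar x+1)$ in column $(y,u)$. Hence (2) holds, and Lemma 1 gives the upper bound and the almost sure convergence.

Assume (L). Given $p$, take $z$ corresponding to its distribution $\pi$ of modes. Let $q^0$ be uniform, and put

$$q^1(y,u)=\frac{1-yz_u}{2K},\qquad q^2(y,u)=\frac{1+yz_u}{2K}.$$

Both $\chi^2$ terms in (3) equal $|F(\pi)z|^2/(VK^2)$, which is at most $1/(8n)$. Let $\varphi_l$ be half the $l$th coordinate, and let $w=(1/2,1/2)$. The two values $\varphi_l(g(p,q^l))$ are $(1\mp\bar x)(\omega,z)/(2K)$, and their mean is at least $n^{-\alpha}/(2K)$. Lemma 2 gives the lower bound for $\mathbb E\,\mathrm{Reg}_n^+$.

Both of these values are nonnegative. Hence the variable $A_l$ in the proof of Lemma 2 is nonnegative, and under $h^l$ we also have $\mathbb E\,\mathrm{Reg}_n\ge2n\,\mathbb EA_l\ge cn^{1-\alpha}$.

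It remains to choose the matrices. They will be specified by listing the coordinates of $F(\pi)z$ as linear forms in $z$, a coefficient $1$ being read as $\sum_i\pi_i$. Put $\eta=n^{-\alpha}$. Unspecified coordinates of a vector $z$ are zero.

(a) Write $\alpha=a/(2(a+b))$ with positive integers $a,b$. Use two modes, and put $\varepsilon=\pi_1$. Let $z=(\xi_0,\dots,\xi_a,\zeta_1,\dots,\zeta_b)$ and $(\omega,z)=\xi_0+\zeta_1$. With $\zeta_{b+1}=0$, the forms are

$$\xi_{i-1}-\varepsilon\xi_i\quad(1\le i\le a),\qquad\varepsilon\zeta_i-\zeta_{i+1}\quad(1\le i\le b).$$

For (U), take $\varepsilon=\eta^{1/a}$, so that $\varepsilon^{-b}=n^{1/2-\alpha}$, and use the identity

$$\xi_0+\zeta_1=\sum_{i=1}^a\varepsilon^{i-1}(\xi_{i-1}-\varepsilon\xi_i)+\sum_{i=1}^b\varepsilon^{-i}(\varepsilon\zeta_i-\zeta_{i+1})+\varepsilon^a\xi_a.$$

For (L), if $\varepsilon^a\ge\eta$, take $\xi_i=\varepsilon^{a-i}$; all the forms vanish. Otherwise take $\zeta_i=\eta\varepsilon^{i-1}$. Only the last form can be nonzero, and it equals $\eta\varepsilon^b\le\eta^{1+b/a}=n^{-1/2}$.

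(b) Let $\alpha=2^{-k-1}$. Use the $3k$ variables

$$\xi_0,\dots,\xi_k,\qquad\zeta_0,\dots,\zeta_{k-1},\qquad\psi_1,\dots,\psi_{k-1},$$

with $(\omega,z)=\sum_i\xi_i$. The $2k$ forms are

$$\xi_0-\pi_1\zeta_0,\qquad\pi_k\xi_k,\qquad\pi_i\xi_i-\psi_i,\quad\pi_i\psi_i-\pi_{i+1}\zeta_i\quad(1\le i<k).$$

For (U), take $\pi_i=\eta^{2^i-1}/k$ for $i\ge1$, and give mode $0$ the remaining mass. The first two forms express $\xi_0$ with remainder $\pi_1\zeta_0$, and $\xi_k$ with no remainder. For $1\le i<k$,

$$\xi_i=\frac{\pi_i\xi_i-\psi_i}{\pi_i}+\frac{\pi_i\psi_i-\pi_{i+1}\zeta_i}{\pi_i^2}+k\eta\,\zeta_i.$$

The remainders have coefficients $O(\eta)$, and the forms have coefficients $O(\eta^{1-2^k})=O(n^{1/2-\alpha})$.

For (L) there are three cases. If $\pi_1\ge\eta$, take $\xi_0=\pi_1$ and $\zeta_0=1$; all the forms vanish. If $\pi_k\le\eta^{2^k-1}$, take $\xi_k=\eta$; the only form that can be nonzero is at most $\eta^{2^k}=n^{-1/2}$. If neither holds, there is an $i$ with $1\le i<k$ such that

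$$\pi_i\le\eta^{2^i-1},\qquad\pi_{i+1}>\eta^{2^{i+1}-1}\ge\eta\pi_i^2.$$

Take $\xi_i=\eta$, $\psi_i=\eta\pi_i$ and $\zeta_i=\eta\pi_i^2/\pi_{i+1}$. These lie in $[0,1]$, and all the forms vanish.

Finally, suppose the signal also reports the row. In (a), $\xi_0$ is a form of mode $0$ and $\zeta_1$ is a sum of forms of mode $1$. In (b), each $\xi_i$ is a sum of forms of mode $i$. Hence in both cases $\omega=\sum_i\beta^{(i)}F_i$ for fixed vectors $\beta^{(i)}$. Player I chooses his mode uniformly and, when mode $i$ is reported, uses

$$\hat g=(k+1)V\tau\beta^{(i)}_v(\bar x-1,\bar x+1),$$

where $k=1$ in (a). This estimator is bounded and unbiased, so Lemma 1 applies with $\alpha=1/2$. ∎
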